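# The persistence barrier in Kling-Gupta forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**: The Kling-Gupta efficiency (KGE) rewards predictions that are as variable as the observations. In linear regression this goal is reached with no loss of correlation. We show that it can cost all skill over persistence once the forecasts must also reproduce how the flow varies in time. For a cascade of $p$ nonlinear reservoirs driven by independent, identically distributed rainfall, no forecast series whose $p$ consecutive values have the observed joint distribution outperforms persistence. This holds at every lead time and for every method that does not know future rainfall. It holds simultaneously for KGE, Nash-Sutcliffe efficiency, mean absolute error and the hit rate at every threshold. Among positive invertible unit hydrographs, this barrier holds for all rainfall distributions exactly when the hydrograph is log-concave. For stationary series with no catchment model, we give a necessary and sufficient condition under which matching the variance at all time scales already imposes the barrier on KGE. Every decreasing spectrum satisfies it one step ahead. At longer leads, such a spectrum allows at most 3/8 of the mean squared error of persistence to be removed.

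**Keywords**: causal transport; hydrologic signatures; Kling-Gupta efficiency; nonlinear reservoirs; persistence; streamflow forecasting

## 1. Introduction

Models calibrated by least squares produce hydrographs that vary less than the observed ones. Gupta et al. (2009) introduced the Kling-Gupta efficiency to counter this tendency. For a prediction $z$ of a flow $y$, its population version is

$$\mathrm{KGE}(z,y):=1-\sqrt{\Big(1-\frac{\mathbb E z}{\mathbb E y}\Big)^2+\Big(1-\frac{\operatorname{sd}z}{\operatorname{sd}y}\Big)^2+\big(1-\operatorname{Corr}(z,y)\big)^2}.\tag{1.1}$$

Related criteria ask predictions to reproduce further signatures of the hydrograph, such as the flow duration curve (Yilmaz et al. 2008; Pool et al. 2018) or the variability at short time scales (Jawad et al. 2026). The common aim is a predicted series that behaves like a river and also tracks the river.

Tyralis and Papacharalampous (2026) determined the price of the first step in this program. The linear model that maximizes KGE is a rescaled least squares fit, with the observed variance and an unchanged correlation. They left nonlinear systems open. Here we ask how much correlation survives the next steps, when both the catchment and the forecasting method may be nonlinear.

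Their application contains a clue. When yesterday's flow is the only predictor, their slope is the ratio of two standard deviations of the same series. Its population value is one, so the fitted model is the *persistence* forecast, which repeats the last observation. A second lag improves on persistence, since it reveals whether the river is rising or falling. We prove that, in a wide class of catchments, a realistic forecast series cannot profit from this information.

Our contributions are the following.

(i) We prove that persistence is optimal among realistic forecasts for every catchment with a single-crossing property, including cascades of nonlinear reservoirs (Section 3.1). This is the main result.

(ii) We show that the property is also necessary for positive invertible unit hydrographs (Section 3.2).

(iii) We characterize the stationary series for which matching variances alone has the same effect on KGE. We also give universal bounds for decreasing spectra (Section 3.3).

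(iv) We bound the skill recovered by distorting the spectrum or by anticipating future inputs (Section 3.4).

Section 2 gives the definitions and Section 3 the results. Section 4 works through an example, Section 5 relates the results to earlier work and Section 6 concludes. Appendix A collects notation and standard facts, and Appendix B contains the proofs.

## 2. Theoretical background

Throughout, $(y_t)_{t\in\mathbb Z}$ is a stationary flow series, and $z_t$ is a forecast of $y_t$ issued at time $t-\ell$, where $\ell\ge1$ is the lead time. Whenever KGE is used, $y_t$ has mean $\mu\ne0$ and variance $\sigma^2\in(0,\infty)$. Its autocovariances are $\gamma_j$ and its autocorrelations are $\rho_j$.

### 2.1 Realistic forecasts and the persistence benchmark

A forecast series is **$p$-realistic** if, for every $t$,

$$(z_t,\dots,z_{t-p+1})\ \text{ has the distribution of }\ (y_t,\dots,y_{t-p+1}).\tag{2.1}$$

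For $p=1$, it has the correct flow duration curve. For $p=2$, it also has the correct distribution of rises and recessions at each flow level. We allow $p=\infty$.

A weaker requirement concerns the averages $\bar y^{(k)}$ and $\bar z^{(k)}$ over $k$ consecutive steps. A weakly stationary forecast **preserves variance at scale $k$** if it has mean $\mu$ and $\operatorname{Var}\bar z^{(k)}=\operatorname{Var}\bar y^{(k)}$. Kling-Gupta linear regression does so at scale 1. Since

$$k^2\operatorname{Var}\bar y^{(k)}=\sum\nolimits_{|j|<k}(k-|j|)\gamma_j,\tag{2.2}$$

preserving variance at scales $1,\dots,p$ amounts to matching $\gamma_0,\dots,\gamma_{p-1}$. Doing so at all scales amounts to matching the spectrum.

Persistence, $z_t=y_{t-\ell}$, meets all these requirements and has $\mathrm{KGE}=\rho_\ell$. Skill relative to it is measured by the persistence index (Kitanidis and Bras 1980):

$$\mathrm{PI}:=1-\frac{\mathbb E(z_t-y_t)^2}{\mathbb E(y_{t-\ell}-y_t)^2}.\tag{2.3}$$

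If variance is preserved at scale 1, KGE equals the correlation. The Nash-Sutcliffe efficiency is then $\mathrm{NSE}=2\,\mathrm{KGE}-1$, and $1-\mathrm{PI}=(1-\mathrm{KGE})/(1-\rho_\ell)$.

### 2.2 Nonlinear catchment models

Let $x_t$ be the input (effective rainfall). A catchment of order $p$ is a measurable recursion

$$y_t=\Phi(x_t;\,y_{t-1},\dots,y_{t-p}).\tag{2.4}$$

A *run* is any pair of real input and output sequences satisfying it. We use three conditions.

**(C1) Monotonicity.** Fix the outputs before time $s$ and the inputs after time $s$. Each output from time $s$ on is then a continuous, strictly increasing function of the input at $s$, and maps $\mathbb R$ onto $\mathbb R$.

**(C2) Single crossing.** Let two runs share their outputs before $s$ and their inputs after $s+1$. Suppose the first has the larger input at $s$ and the smaller input at $s+1$. If its output is below that of the second at some time, it is below at all later times.

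**(C3) Random forcing.** The actual inputs are independent and identically distributed (i.i.d.). The flow $y_t$ satisfies (2.4) and is a fixed measurable function of $(x_t,x_{t-1},\dots)$.

Condition (C2) says that earlier rain gives an earlier hydrograph. The main example is a **cascade of $p$ reservoirs**:

$$Q^{(0)}_t=x_t,\qquad Q^{(r)}_t=\Phi_r\big(Q^{(r)}_{t-1},Q^{(r-1)}_t\big)\quad(1\le r\le p),\qquad y_t=Q^{(p)}_t.\tag{2.5}$$

Here each $\Phi_r$ is continuous and is an increasing bijection of $\mathbb R$ in each argument.

This form covers the water balance $S_t=S_{t-1}+I_t-Q_t$, with inflow $I_t$ and storage $S_t=K(Q_t)$, for any increasing bijection $K$ of $[0,\infty)$. One extends $K$ as an odd function, although negative values arise only inside the proofs. Each reservoir may have its own $K$, for instance a power law. Linear $K$ gives a discrete version of the cascade of Nash (1957).

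For such reservoirs, bounded nonnegative i.i.d. inputs always admit a solution satisfying (C3). Indeed, if the reservoirs start empty at time $-N$, the flows increase with $N$ and stay bounded.

The forecaster's information is an increasing family of $\sigma$-fields $\mathcal G_t$ such that

$$(x_s)_{s>t}\ \text{ is independent of }\ \mathcal G_t.\tag{2.6}$$

A **forecast at lead $\ell$** is any sequence in which $z_t$ is $\mathcal G_{t-\ell}$-measurable. It may use all past rainfall, flows and storages, other covariates, random numbers and the true model. It may also be retrained as data arrive.

### 2.3 Stationary series without a catchment model

Sections 3.3 and 3.4 assume only that $(y_t)$ is purely nondeterministic and that $(z_t,y_t)$ is jointly weakly stationary. Let $f$ be the spectral density of $y$. Let $e_t$ be its innovations, the one-step linear prediction errors scaled to unit variance. A forecast is **$\ell$-admissible** if

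$$\operatorname{Cov}(z_t,e_s)=0\quad\text{for all } s>t-\ell.\tag{2.7}$$

This includes every linear forecast from past flows, with or without added independent noise. If the innovations have conditional mean zero given the forecaster's past information, it includes all nonlinear forecasts too.

We call $f$ **red** if it is nonincreasing on $(0,\pi)$.

## 3. The persistence barrier

### 3.1 Nonlinear catchments

The main result is established in Proofs B.1 and B.2.

**Theorem 1.** *(a) Assume (C1)–(C3). For every $\ell\ge1$, every $p$-realistic forecast at lead $\ell$ satisfies*

$$\mathbb P(z_t>a,\ y_t>m)\le\mathbb P(y_{t-\ell}>a,\ y_t>m)\qquad\text{for all } a,m\in\mathbb R.\tag{3.1}$$

*(b) Every cascade of $p$ reservoirs is a catchment of order $p$ that satisfies (C1) and (C2).*

The two pairs in (3.1) have the same marginal distributions. Taking $a=m$ shows that persistence has the highest hit rate at every flood threshold. By (A.1) and (A.2), it also has the highest KGE and NSE and the lowest mean absolute error, whenever these are defined. In particular,

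$$\mathrm{KGE}(z_t,y_t)\le\rho_\ell.\tag{3.2}$$

Inequality (3.1) survives increasing transformations, so the same conclusions hold for logarithms and ranks. No condition is placed on the shape of the rainfall distribution, which may be skewed and intermittent.

For $p=1$ the last flow contains all useful information, and (3.1) is a classical rearrangement inequality. The substance lies in $p\ge2$, where unconstrained forecasts can be much better than persistence.

### 3.2 Unit hydrographs

Consider the linear catchment

$$y_t=\sum\nolimits_{j\ge0}h_jx_{t-j},\qquad h_j>0,\qquad\sum\nolimits_jh_j<\infty,\tag{3.3}$$

with i.i.d. integrable inputs. Assume it is invertible, meaning that $\sum_jh_j\zeta^j\neq0$ for $|\zeta|\le1$. Here single crossing becomes log-concavity: $h_j^2\ge h_{j-1}h_{j+1}$ for all $j\ge1$. Proof B.3 shows that this condition is exact.

**Theorem 2.** *If $h$ is log-concave, (3.1) holds for every input distribution, every lead and every $\infty$-realistic forecast. Otherwise there are bounded nonnegative i.i.d. inputs and an $\infty$-realistic forecast at lead 1 that violates (3.1).*

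Two linear reservoirs in parallel, with different recession constants, are therefore not subject to the full barrier. The next section shows that they remain subject to its consequence (3.2).

### 3.3 Matching variances only

In the setting of Section 2.3, the decisive condition is

$$\text{the sequence }\ (\gamma_{\ell+|j|})_{j\in\mathbb Z}\ \text{ is positive semidefinite.}\tag{3.4}$$

In words, the autocovariance function remains an autocovariance function when its first $\ell$ terms are deleted. Proofs B.4 and B.5 give the following.

**Theorem 3.** *(a) The bound $\mathrm{KGE}\le\rho_\ell$ holds for all $\ell$-admissible forecasts that preserve variance at all scales if and only if (3.4) holds. In that case, if $\rho_\ell>0$, only persistence attains it.*

*(b) If (3.4) holds and $f$ is an autoregressive spectrum of order $p$, the bound already follows from preserving variance at scales $1,\dots,p$.*

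*(c) Condition (3.4) holds for every $\ell$ if $(\gamma_j)_{j\ge1}$ is convex, or if $y$ has the form (3.3) with $h$ invertible and log-concave.*

Convex autocovariances include those of linear reservoirs in parallel and of fractional Gaussian noise with Hurst parameter above $1/2$. Proof B.6 shows that the shape of the spectrum alone is enough one step ahead.

**Theorem 4.** *Let $f$ be red, and let $z$ be $\ell$-admissible and preserve variance at all scales.*

*(a) If $\ell=1$, then (3.4) holds. Moreover, at every scale $k$, $\mathrm{KGE}(\bar z^{(k)},\bar y^{(k)})$ is at most the corresponding value for persistence.*

*(b) For every $\ell$, $\mathrm{PI}\le3/8$. For no $\ell\ge2$ can this constant be replaced by $0.35$.*

### 3.4 Approximate matching and additional information

Under (3.4), the sequence $(\gamma_{\ell+|j|})$ has a spectral density $q\ge0$ (Proof B.4). Proof B.7 uses it to bound the gain from two ways around the barrier.

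**Theorem 5.** *Assume (3.4).*

*(a) Let $z$ be $\ell$-admissible with spectral density $\alpha^2f$, where $\alpha\ge0$ and $|\alpha(\omega)-1|\le\delta$. Then*

$$\mathrm{PI}\le C\delta,\qquad C:=\frac{\int|f-q|}{\int(f-q)}.\tag{3.5}$$

*No smaller constant works as $\delta\to0$. If $\gamma_j$ is a positive mixture of sequences $\phi^{|j|}$ with $0\le\phi<1$, then $C=1$.*

*(b) Let $(\mathcal G_t)$ be any increasing family of $\sigma$-fields, and put $\tau_n:=\operatorname{sd}\mathbb E[e_n\mid\mathcal G_0]$. If $z_t$ is $\mathcal G_{t-\ell}$-measurable and preserves variance at all scales, then*

$$\mathrm{KGE}\le\rho_\ell+\sum\nolimits_{n\ge1}|\rho_{\ell-n}-\rho_{\ell+n}|\,\tau_n.\tag{3.6}$$

Part (b) assumes neither (2.6) nor (2.7), so it allows rainfall forecasts and arbitrary nonlinear dynamics. Any gain over persistence must come from predicting future innovations.

## 4. Application

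Take two linear reservoirs in series, each with recession constant $0.8$:

$$y_t=1.6\,y_{t-1}-0.64\,y_{t-2}+0.04\,x_t.\tag{4.1}$$

Table 1 gives the population performance of three one-step forecasts, computed from the Yule-Walker equations. The last two columns are ratios of forecast variance to observed variance.

**Table 1.** One-step forecasts for model (4.1).

| Forecast | KGE | PI | Variance of flows | Variance of daily changes |
|---|---|---|---|---|
| Least squares, two lags | 0.980 | 0.42 | 0.97 | 1.70 |
| Kling-Gupta regression, two lags | 0.986 | 0.41 | 1 | 1.75 |
| Kling-Gupta regression, one lag (persistence) | 0.976 | 0 | 1 | 1 |

Restoring the variance of the flows costs almost nothing, but the daily changes have 75% too much variance. By Theorem 3(b), any stationary forecast that corrects both variances has $\mathrm{PI}\le0$. The entire 41% gain is lost, whatever method is used.

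With Gaussian inputs, the two-lag Kling-Gupta forecast is 1-realistic. Hence $p$ cannot in general be replaced by $p-1$ in Theorem 1.

## 5. Discussion

### 5.1 Comparison with earlier work

Variance-preserving regression has a long history in streamflow record extension (Hirsch 1982). The general conflict between accuracy and realism is the perception-distortion trade-off of Blau and Michaeli (2018).

The closest work is that of Freirich et al. (2023). They filter linear Gaussian state space models causally, under the constraint that the estimates have the law of the signal. They show that this constraint raises the mean squared error, describe the form of an optimal filter and solve a restricted class in closed form. Wildi (2026) maximizes the correlation of a linear predictor with prescribed lag-one autocorrelation, which corresponds to our two-scale constraint. Theorem 1 identifies the exact optimum for nonlinear dynamics, arbitrary input distributions and all thresholds at once. It constrains only $p$ consecutive values.

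For $p=\infty$, Theorem 1 solves a causal transport problem in the sense of Backhoff et al. (2017), who give other conditions for the optimality of a monotone coupling. Its proof uses Lindeberg's device of replacing inputs one at a time. The idea of offsetting a change in one input by the next comes from dynamic mechanism design (Eső and Szentes 2007; Pavan et al. 2014). Condition (C2) is a nonlinear form of the variation diminishing property (Karlin 1968).

The positivity criterion behind Theorem 3(a) belongs to the classical theory of extremal problems for bounded analytic functions (Macintyre and Rogosinski 1950; Duren 1970, Chapter 8). The case $k=1$ of Theorem 4(a) can also be derived from Littlewood's subordination theorem.

### 5.2 Choosing between realism and skill

The step from NSE to KGE may suggest that further signatures can be added to a calibration criterion at a similarly small cost. Table 1 shows that the very next signature can remove all skill over persistence. Under our assumptions, a skillful forecast series must have unrealistic dynamics. Such dynamics are therefore not, by themselves, evidence of a defective model.

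The barrier concerns series of point forecasts at a fixed lead. It does not restrict ensemble traces issued from a common origin. Simulation driven by concurrent observed rainfall violates (2.6) and falls outside Theorems 1 and 2.

### 5.3 Future work

Theorem 1 assumes independent inputs and error-free flows, and we have not proved a quantitative version for approximately realistic forecasts. Theorems 3–5 allow general stationary series but control only second-order criteria. It also remains to find the best realistic forecast of a nonlinear catchment when imperfect rainfall forecasts are available.

## 6. Conclusions

In linear regression, reproducing the variance of streamflow leaves the correlation intact. In a cascade of $p$ nonlinear reservoirs with i.i.d. inputs, reproducing the joint behavior of $p$ consecutive flows leaves no skill beyond persistence. For general stationary series, condition (3.4) determines when variances alone have this effect on KGE. Criteria that combine signatures with accuracy should be chosen with this limit in mind.

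## Appendix A. Notation and standard facts

For square-integrable $U$ and $V$, Hoeffding's identity (Lehmann 1966) is

$$\operatorname{Cov}(U,V)=\iint\big[\mathbb P(U>a,V>m)-\mathbb P(U>a)\mathbb P(V>m)\big]\,da\,dm.\tag{A.1}$$

By Fubini's theorem,

$$\mathbb E|U-V|=\int\big[\mathbb P(U>a)+\mathbb P(V>a)-2\,\mathbb P(U>a,V>a)\big]\,da.\tag{A.2}$$

We write $B$ for the backshift operator and $\zeta=e^{i\omega}$. An integral without a differential is taken over $[-\pi,\pi]$ against $d\omega/2\pi$, so that $\gamma_j=\int f\zeta^j$. The Fourier coefficients of $b$ are $b_n=\int b\zeta^{-n}$. The space $H^\infty$ consists of the bounded $b$ with $b_n=0$ for $n<0$. These functions extend analytically to the unit disc with the same bound.

We use the following facts (Brockwell and Davis 1991; Duren 1970; Katznelson 2004).

**(F1)** A purely nondeterministic series has the form $y_t-\mu=\psi(B)e_t$, with $f=|\psi|^2>0$ almost everywhere. There are real polynomials $\pi_N$ with $\pi_N\psi\to1$ in $L^2$.

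**(F2)** A positive semidefinite sequence consists of the Fourier coefficients of a positive measure (Herglotz). An even sequence that is convex for $j\ge0$ and tends to zero is positive semidefinite (Pólya).

**(F3)** A measure whose Fourier coefficients vanish on a half-line is absolutely continuous. A function in $H^\infty$ that is constant on a set of positive measure is constant (F. and M. Riesz).

**(F4)** The Fejér means of a bounded function converge to it almost everywhere and obey the same bound.

**(F5)** If a power series has summable coefficients and no zero in the closed unit disc, its reciprocal has summable coefficients (Wiener).

## Appendix B. Proofs

**Proof B.1** (The barrier for single-crossing catchments, Theorem 1(a))

Take $t=0$ and fix $m$. Let $\varphi$ be bounded, continuous and nondecreasing. Write $Y$ for the observed run and $D=\{y_0>m\}$. It suffices to prove

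$$\mathbb E[\mathbf 1_D\,\varphi(z_0)]\le\mathbb E[\mathbf 1_D\,\varphi(y_{-\ell})],\tag{B.1}$$

because (3.1) follows on letting $\varphi$ increase to the indicator of $(a,\infty)$.

*Step 1: resetting one input.* Let $R$ be a run, with outputs $R_s$, and let $j\ge\ell-1$. Reset its input at time $-j$ so that the output at time 0 becomes $m$, keeping the earlier outputs and the later inputs. By (C1) there is exactly one way to do this, and the new input depends measurably on $R$. Let $A_j(R)$ be the output of the modified run at time $-\ell$. In particular, $A_{\ell-1}(R)=R_{-\ell}$.

We claim that, for $j\ge\ell$,

$$A_{j-1}(R)\ge A_j(R)\ \text{ if } R_0>m,\qquad A_{j-1}(R)\le A_j(R)\ \text{ if } R_0\le m.\tag{B.2}$$

If $R_0>m$, both resets lower an input. Compared with the run reset at $-j$, the run reset at $-j+1$ has the larger input at $-j$ and the smaller input at $-j+1$. The two outputs agree at time 0, so (C2) excludes $A_{j-1}(R)<A_j(R)$. If $R_0<m$, the two modified runs exchange roles. If $R_0=m$, neither reset changes anything. This proves (B.2).

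For $j\ge\ell$, let $W_j(R)$ consist of the $p$ outputs $R_{-j},\dots,R_{-j-p+1}$ and the inputs at times $-j+1,\dots,0$. By (C1), resetting the input at $-j$ is equivalent to freely resetting the output at $-j$. Recursion (2.4) therefore shows that

$$R_0\ \text{ and }\ A_{\ell-1}(R),\dots,A_j(R)\ \text{ are functions of } W_j(R).\tag{B.3}$$

*Step 2: hybrid runs.* Put $v_s=z_{s+\ell}$, which is $\mathcal G_s$-measurable. For $j\ge\ell$, let $R^j$ have outputs $v_s$ at all times $s\le-j$, and let it continue with the actual inputs $x_{-j+1},\dots,x_0$. This is a run, because by (C1) any sequence of outputs is produced by some inputs.

The outputs in $W_j(R^j)$ are independent of the inputs in it, by (2.6). The same is true of $W_j(Y)$, by (C3). Realism and the stationarity of $y$ then give

$$W_j(R^j)\ \text{ has the distribution of }\ W_j(Y).\tag{B.4}$$

The runs $R^j$ and $R^{j+1}$ share their outputs before $-j$ and their inputs after $-j$. Hence $A_j(R^j)=A_j(R^{j+1})$. Also $A_{\ell-1}(R^\ell)=z_0$. With $\Delta_j:=\varphi(A_{j-1})-\varphi(A_j)$, both of the following sums therefore telescope:

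$$\sum_{j=\ell}^N\Delta_j(R^j)=\varphi(z_0)-\varphi(A_N(R^N)),\qquad\sum_{j=\ell}^N\Delta_j(Y)=\varphi(y_{-\ell})-\varphi(A_N(Y)).$$

*Step 3: comparing terms.* Writing $u^+=\max(u,0)$, we have

$$\mathbb E[\mathbf 1_D\Delta_j(R^j)]\le\mathbb E[\Delta_j(R^j)^+]=\mathbb E[\Delta_j(Y)^+]=\mathbb E[\mathbf 1_D\Delta_j(Y)].$$

The first equality follows from (B.3) and (B.4), and the second from (B.2). Put $c_N:=\mathbb E[\mathbf 1_D\varphi(A_N(Y))]$. Summing over $j$ gives

$$\mathbb E\big[\mathbf 1_D(\varphi(z_0)-\varphi(y_{-\ell}))\big]\le\mathbb E[\mathbf 1_D\varphi(A_N(R^N))]-c_N.\tag{B.5}$$

*Step 4: the remote past.* By (B.2), $c_N$ decreases to a finite limit $c$. Fix $J\ge\ell$. For $N\ge J$, put $V=(y_0,A_J(Y))$ and $V^N=(R^N_0,A_J(R^N))$.

By (C3), $V$ is a measurable function of the inputs up to time 0. There are consequently measurable functions $g_N$ such that $V-g_N(x_{-N+1},\dots,x_0)\to0$ in probability. By (B.3) and (B.4), $V^N-g_N(x_{-N+1},\dots,x_0)$ has the same distribution as this difference. Thus $V^N\to V$ in probability.

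It follows that $\mathbb P(D\cap\{R^N_0\le m\})\to0$. On $\{R_0^N>m\}$, (B.2) gives $A_N(R^N)\le A_J(R^N)$. Since $\varphi$ is bounded, continuous and nondecreasing,

$$\limsup_N\mathbb E[\mathbf 1_D\varphi(A_N(R^N))]\le\lim_N\mathbb E[\mathbf 1_D\varphi(A_J(R^N))]=c_J.$$

The left side of (B.5) is therefore at most $c_J-c$. Letting $J\to\infty$ proves (B.1). ∎

**Proof B.2** (Reservoir cascades, Theorem 1(b))

*Order.* Equation (2.5) can be solved uniquely for $Q^{(r-1)}_t$ in terms of $Q^{(r)}_t$ and $Q^{(r)}_{t-1}$. By induction, $Q^{(p-i)}_t$ is a function of $y_t,\dots,y_{t-i}$. Thus $y_{t-1},\dots,y_{t-p}$ determine all reservoir outflows at time $t-1$, which gives (2.4). The same inversion turns any real output sequence into a solution of (2.5). The runs of (2.4) are therefore exactly the solutions of (2.5).

*Condition (C1).* Vary $x_s$, and use induction on $t\ge s$ and $r\ge1$. Each argument of $\Phi_r$ in (2.5) is either constant or an increasing bijection of $\mathbb R$ as a function of $x_s$. At least one argument is of the second kind. Hence $Q_t^{(r)}$ is also an increasing bijection.

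*Condition (C2).* Consider one reservoir in two runs that agree before time $s$. Suppose the difference of its inflows is never positive after it has been negative. Let $t$ be the first time, if any, at which the difference of its outflows is negative. This difference was nonnegative at $t-1$, so the inflow difference is negative at $t$. The inflow difference is then nonpositive at all later times. Strict monotonicity of $\Phi_r$ in its first argument keeps the outflow difference negative.

In particular, the outflows inherit the property assumed of the inflows. The inputs in (C2) have that property, so induction along the cascade proves (C2). ∎

**Proof B.3** (Unit hydrographs, Theorem 2)

*Sufficiency.* By (F5), $y_t=h_0x_t+\sum_{i\ge1}c_iy_{t-i}$ with $\sum|c_i|<\infty$. This is (2.4) with $p=\infty$, defined on output sequences for which all these series converge absolutely. That set almost surely contains the observed and forecast series. It is unaffected by the finitely many changes made in Proof B.1.

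Changing an input by $d$ changes the output $n$ steps later by $dh_n$, so (C1) holds. In (C2), the output difference at time $s+n$ is $dh_n-d'h_{n-1}$, where $d,d'>0$ and $h_{-1}=0$. It is negative exactly when $n\ge1$ and $h_n/h_{n-1}<d'/d$. Log-concavity makes this ratio nonincreasing, so (C2) holds and Proof B.1 applies.

*Necessity.* Suppose $h_i^2<h_{i-1}h_{i+1}$ for some $i\ge1$. Put $\mathbf h_k=(h_{k-1},h_k)$, so that $(y_{-1},y_0)=\sum_{k\ge0}\mathbf h_kx_{-k}$. Choose $s_1,s_2>0$ whose ratio lies outside the countable field generated by the $h_k$, and set

$$(a,m)=s_1\mathbf h_i+s_2\mathbf h_{i+1}.$$

The set $\mathcal H=\{\mathbf h_k:k\ge0\}\cup\{\mathbf 0\}$ is compact, and its nonzero points are isolated. Consider sums $s\mathbf g+s'\mathbf g'$ with $s,s'\in\{s_1,s_2\}$ and $\mathbf g,\mathbf g'\in\mathcal H$. By the choice of $s_1/s_2$, such a sum equals $(a,m)$ only if it pairs $s_1$ with $\mathbf h_i$ and $s_2$ with $\mathbf h_{i+1}$. By compactness and isolation, there is $r>0$ such that all other sums lie at distance more than $2r$ from $(a,m)$ in the maximum norm.

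Let $\lambda_t$ be i.i.d., with values $0,s_1,s_2$ and probabilities $1-2\varepsilon,\varepsilon,\varepsilon$. Independently, let $\beta_t$ be i.i.d. fair signs. Put $\theta(0)=0$, $\theta(s_1)=\sqrt{h_{i+1}}$ and $\theta(s_2)=\sqrt{h_{i-1}}$. Then

$$\eta:=\min\{h_{i-1}\theta(s_1)-h_i\theta(s_2),\ h_{i+1}\theta(s_2)-h_i\theta(s_1)\}>0.$$

Define

$$x_t=\lambda_t+\delta\theta(\lambda_t)\beta_t,\qquad x'_t=\lambda_t+\delta\theta(\lambda_t)\beta_{t-1},\qquad z_t=\sum\nolimits_{k\ge0}h_kx'_{t-1-k}.$$

The sequences $x$ and $x'$ have the same distribution. Hence $z$ is an $\infty$-realistic forecast at lead 1 for $\mathcal G_t=\sigma(\lambda_s,\beta_s:s\le t)$.

Choose $\delta>0$ so small that $x_t\ge0$ and $\delta\max\theta\sum_kh_k<r$. Then choose $N>i$ so that inputs before time $-N$ always contribute less than $\min(r,\delta\eta)$ to each of $y_{-1}$, $y_0$ and $z_0$. These choices do not depend on $\varepsilon$.

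Condition on the sequence $\lambda$, and let

$$d(\lambda)=\mathbb P(z_0>a,y_0>m\mid\lambda)-\mathbb P(y_{-1}>a,y_0>m\mid\lambda).$$

Suppose at most two of $\lambda_{-N},\dots,\lambda_0$ are nonzero. There are two cases.

(i) The point $\sum_{k\le N}\mathbf h_k\lambda_{-k}$ is more than $2r$ from $(a,m)$. Then either $z_0$ and $y_{-1}$ always lie on the same side of $a$, or $\lambda$ determines whether $y_0>m$. Since $z_0$ and $y_{-1}$ have the same conditional distribution, $d(\lambda)=0$.

(ii) We have $\lambda_{-k}=s_1$ and $\lambda_{-k'}=s_2$, with $\mathbf h_k=\mathbf h_i$ and $\mathbf h_{k'}=\mathbf h_{i+1}$. By the choice of $N$, the signs of $y_{-1}-a$, $z_0-a$ and $y_0-m$ are $\beta_{-k}$, $\beta_{-k-1}$ and $\beta_{-k'}$, respectively. Hence $d(\lambda)=1/4$ if $k'=k+1$, and $d(\lambda)=0$ otherwise.

Counting only $(k,k')=(i,i+1)$ and bounding the probability of three or more nonzero values gives

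$$\mathbb E\,d(\lambda)\ge\tfrac14\varepsilon^2(1-2\varepsilon)^{N-1}-\tbinom{N+1}{3}(2\varepsilon)^3.$$

This is positive for small $\varepsilon$. ∎

**Proof B.4** (A covariance identity, Sections 3.3 and 3.4)

Put $v_t=z_{t+\ell}$, and project the centered $v_t$ on the closed span of the centered series $y$. The projection is a two-sided filter of $y$, with a transfer function $b\in L^2(f)$. The residual is uncorrelated with $y$ at all lags. Therefore

$$\operatorname{Cov}(v_t,y_{t+n})=\int b\,\zeta^nf,\tag{B.6}$$

and the spectral measure $\nu_z$ of $z$ dominates the measure with density $|b|^2f$.

Suppose $z$ has spectral density $\alpha^2f$ with $\alpha\ge0$ bounded. Then $|b|\le\alpha$. With $\pi_N$ as in (F1), $|\pi_N|^2f\to1$ in $L^1$. Moreover, $\pi_N(B)(y_n-\mu)\to e_n$ in mean square, and $\limsup_N\operatorname{sd}(\pi_N(B)v_0)\le\sup\alpha$. Consequently

$$b_{-n}=\lim_N\int|\pi_N|^2b\,\zeta^nf=\lim_N\operatorname{Cov}(\pi_N(B)v_0,e_n).\tag{B.7}$$

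If $z$ is $\ell$-admissible, this vanishes for $n\ge1$, so $b\in H^\infty$.

Now let $g\ge0$ be even and integrable, with $(g_{\ell+|j|})$ positive semidefinite. By (F2), these are the coefficients of a positive measure. Its difference from $\zeta^\ell g$ integrates $\zeta^j$ to zero for all $j\ge0$. By (F3), the measure has a density $q_g\ge0$.

For a trigonometric polynomial $b$, comparison of coefficients gives

$$\int b\,\zeta^\ell g=\int b\,q_g+\sum\nolimits_{n\ge1}b_{-n}(g_{\ell-n}-g_{\ell+n}).\tag{B.8}$$

By (F4), this extends to bounded $b$, with the series understood as a limit of Fejér sums. In particular,

$$\Big|\int b\,\zeta^\ell g\Big|=\Big|\int b\,q_g\Big|\le\int|b|\,q_g\quad\text{for } b\in H^\infty,\qquad\text{and}\qquad\int q_g=g_\ell.\tag{B.9}$$

We write $q=q_f$. ∎

**Proof B.5** (The variance criterion, Theorem 3)

*(a)* If variance is preserved at all scales, then $\alpha=1$ and $|b|\le1$. Under (3.4), (B.6) and (B.9) give $\operatorname{Cov}(z_t,y_t)=\int bq\le\gamma_\ell$.

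If $\gamma_\ell>0$, equality forces $b=1$ on $\{q>0\}$, a set of positive measure. Then $b\equiv1$ by (F3). The residual has variance zero, so $z_t=y_{t-\ell}$.

For the converse, let $\chi$ be a real even trigonometric polynomial. Put $G=\chi_0+2\sum_{j\ge1}\chi_j\zeta^j$, so that $\operatorname{Re}G=\chi$. For $\varepsilon>0$, the forecast

$$z_t=\mu+e^{-\varepsilon G(B)}(y_{t-\ell}-\mu)\tag{B.10}$$

is $\ell$-admissible and has spectral density $e^{-2\varepsilon\chi}f$. It satisfies

$$\operatorname{Cov}(z_t,y_t)=\gamma_\ell-\varepsilon\sum\nolimits_j\chi_j\gamma_{\ell+|j|}+O(\varepsilon^2).\tag{B.11}$$

If (3.4) fails, the sum is negative for some $\chi=|P(\zeta)|^2$ with $P$ a real polynomial. Add independent Gaussian noise with spectral density $(1-e^{-2\varepsilon\chi})f$. The resulting forecast preserves variance at all scales and has $\mathrm{KGE}>\rho_\ell$ for small $\varepsilon$.

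*(b)* Write $f=c/|P|^2$, where $P$ is a real polynomial of degree at most $p$, with $P(0)=1$ and no zero in the closed disc. By the Yule-Walker equations, $L:=P\sum_{j\ge0}\gamma_{\ell+j}\zeta^j$ is a polynomial of degree at most $p-1$, with $L(0)=\gamma_\ell$. Hence

$$q|P|^2=L\bar P+\bar LP-\gamma_\ell|P|^2.$$

The coefficients of $\zeta^{\pm p}$ cancel. Thus $w:=q/f$ is a nonnegative trigonometric polynomial of degree at most $p-1$. Preserving variance at scales $1,\dots,p$ gives $\int w\,d\nu_z=\int wf=\gamma_\ell$.

Since $f$ is bounded away from zero, $b\in L^2$. Identity (B.7) holds exactly with $\pi_N=P/\sqrt c$, so $b_{-n}=0$ for $n\ge1$. As $f$ and $q$ are bounded, (B.8) extends to this $b$. The Cauchy-Schwarz inequality now gives

$$\operatorname{Cov}(z_t,y_t)=\int bq\le\Big(\int q\Big)^{1/2}\Big(\int w|b|^2f\Big)^{1/2}\le\Big(\gamma_\ell\int w\,d\nu_z\Big)^{1/2}=\gamma_\ell.$$

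*(c)* The convex case follows from (F2). In the log-concave case we may take Gaussian inputs, because (3.4) involves only autocovariances. If (3.4) failed, the construction in (a) would give an $\infty$-realistic forecast with correlation above $\rho_\ell$. This contradicts Theorem 2 and (A.1). ∎

**Proof B.6** (Red spectra, Theorem 4)

*(a)* For a real even trigonometric polynomial $g$, the function with Fourier coefficients $g_{1+|j|}$ is

$$q_g(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{g(\theta)-g(\omega)}{\cos\theta-\cos\omega}\,\sin^2\theta\,d\theta.\tag{B.12}$$

To check this for $g=\cos n\omega$ with $n\ge1$, use the Chebyshev identity

$$\frac{T_n(u)-T_n(u')}{u-u'}=U_{n-1}(u)+2\sum_{j=1}^{n-1}T_j(u')U_{n-1-j}(u).$$

The average of $U_j(\cos\theta)\sin^2\theta$ is $1/2$ for $j=0$ and zero otherwise, which gives (B.12).

Suppose first that $f$ is a nonnegative, nondecreasing polynomial in $\cos\omega$. Then

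$$q_{fg}(\omega)=f(\omega)q_g(\omega)+\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\,\frac{f(\theta)-f(\omega)}{\cos\theta-\cos\omega}\,\sin^2\theta\,d\theta.$$

Hence $g\ge0$ and $q_g\ge0$ imply $q_{fg}\ge0$.

Take $g=F_k:=|k^{-1}\sum_{j=0}^{k-1}\zeta^j|^2$. The coefficients of $q_g$ are $(k-1-|j|)^+/k^2$, so $q_g\ge0$. Thus the sequence $((fF_k)_{1+|j|})$ is positive semidefinite.

Every red $f$ is an $L^1$ limit of such polynomials: approximate it by continuous monotone functions of $\cos\omega$, and these by Bernstein polynomials. Positive semidefiniteness passes to the limit. For $k=1$ this is (3.4). For every $k$, (B.6) and (B.9) give

$$\operatorname{Cov}(\bar z^{(k)},\bar y^{(k)})=\int b\,\zeta fF_k\le\int\zeta fF_k.$$

The right side is the value for persistence. Means and variances agree at scale $k$, so the claim follows.

*(b)* We have

$$\sigma^2(1-\mathrm{KGE})=\int\big(1-\operatorname{Re}(b\zeta^\ell)\big)f,\qquad\sigma^2(1-\rho_\ell)=\int(1-\cos\ell\omega)f.$$

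A red $f$ is a positive mixture of indicators of intervals $[-\Omega,\Omega]$ with $0<\Omega\le\pi$. Put $u=\ell\Omega$ and

$$I=\frac\ell2\operatorname{Re}\int_{-\Omega}^{\Omega}b\,\zeta^\ell\,d\omega.$$

It suffices to prove $u-I\ge\frac58(u-\sin u)$.

The integral equals that of $b(\zeta)\zeta^{\ell-1}d\zeta/i$ along any path in the disc from $e^{-i\Omega}$ to $e^{i\Omega}$. This follows by applying Cauchy's theorem to $b(r\zeta)$ and letting $r\uparrow1$. Since $|b|\le1$, $2I$ is at most the length of the image of the path under $\zeta\mapsto\zeta^\ell$.

If $u<\pi/2$, choose the path whose image is the chord from $e^{-iu}$ to $e^{iu}$. Then $I\le\sin u$, which suffices.

If $u\ge\pi/2$, choose the two radii, so that $I\le1$. The required inequality then follows from $3u+5\sin u\ge8$. This holds at $u=\pi/2$. It also holds at every local minimum in the range, since there $\sin u=-4/5$ and $u>4$. Hence $\mathrm{PI}\le3/8$.

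Finally, let $\ell\ge2$ and $\Omega=3\pi/(2\ell)$. Take $f=\mathbf 1_{[-\Omega,\Omega]}+\varepsilon$ and $z_t=2\mu-y_{t-\ell}$. As $\varepsilon\to0$, $\rho_\ell\to-2/(3\pi)$ and $\mathrm{PI}\to4/(3\pi+2)>0.35$. ∎

**Proof B.7** (Approximate matching and additional information, Theorem 5)

*(a)* By (B.6) and (B.9), $\mathbb E(z_t-y_t)^2\ge\int(1+\alpha^2)f-2\int\alpha q$. The mean squared error of persistence is $2\int(f-q)$. The improvement over persistence is therefore at most

$$\int\big[2(1-\alpha)(f-q)-(1-\alpha)^2f\big]\le2\delta\int|f-q|,$$

which is (3.5).

For sharpness, use (B.10) with $|\chi|\le1$, so that we may take $\delta=e^\varepsilon-1$. By (B.11),

$$\mathrm{PI}=\varepsilon\,\frac{\int\chi(f-q)}{\int(f-q)}+O(\varepsilon^2).$$

Taking for $\chi$ the Fejér means of $\operatorname{sign}(f-q)$ brings this ratio arbitrarily close to $C$.

For $\gamma_j=\phi^{|j|}$ we have $q=\phi^\ell f\le f$. The inequality $q\le f$ passes to mixtures and gives $C=1$.

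*(b)* Here $\alpha=1$, and $\pi_N(B)v_0$ is $\mathcal G_0$-measurable. We may therefore replace $e_n$ by $\mathbb E[e_n\mid\mathcal G_0]$ in (B.7). The Cauchy-Schwarz inequality gives $|b_{-n}|\le\tau_n$. Inserting this and $|\int bq|\le\gamma_\ell$ in (B.8), with $g=f$, proves (3.6). ∎
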